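# One More Evaluation Buys Logarithmic Depth: A Feedback Law for Critic Libraries under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the $n$ singleton-avoidance critics of an $n$-state discounted MDP whose transition rows are pairwise within total variation $\kappa\in(0,1)$, and put $b=\lceil1/\kappa\rceil$. A recent query–feedback law states that, with at least $b+3$ actions, matching the complete library's error rates from $n-1$ critics takes $\Theta(1+n\kappa)$ rounds. We determine how far a glimpse of the last critic lowers this cost. Our rule evaluates every critic at one state–action pair and then reads $n-1$ whole critics, so it sees one additional number. It uses

$$O\!\left(1+\frac{\log(1+n\kappa(1-\kappa))}{1-\kappa}\right)$$

rounds. With at least $b+1$ actions, we prove a matching lower bound for recovery and execution against randomized rules that read $n-1$ critics and all values at one state. For fixed $\kappa$ and $a\in(0,1)$, reading all values at $n^{1-a}$ states still leaves $\Omega(\log n)$ rounds. Under the same action condition, rearranging the original budget does not help. Recovery from any $n(n-1)$ adaptively chosen state–goal cells, each returning all action values, requires $\lceil(n-1)/b\rceil$ rounds.

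## 1 Introduction

Optimal values for enough tasks determine an environment's dynamics (Letcher et al., 2026). *The Last Critic Buys Parallelism* (Anonymous, 2027), cited below as LC, studies the tasks of avoiding individual states. It shows that one critic can always be omitted, but that under noise the choice must be made adaptively. For fixed overlap, this takes linearly many rounds. Reading the last critic reduces the count to one.

A critic holds values at $n$ states, so there are many budgets between these endpoints. How much of the last critic must be read before the linear cost disappears?

One number is enough. The values of all critics at a single state–action pair reduce the depth from linear to logarithmic. All but one of these values belong to critics that the learner will read anyway.

Two lower bounds delimit this improvement. First, the logarithm is necessary for rules that read whole critics and whole states, even if they inspect $n^{0.99}$ states. For one inspected state, the bounds match in both $n$ and $\kappa$. Second, the gain depends on the additional evaluation. A learner that may scatter the original budget over arbitrary state–goal pairs still needs linearly many rounds.

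The upper bound rests on a flow inequality. LC shows that the critics form the Green matrix of an effective Markov chain. Their values at one state–action pair give an excessive measure for that chain, which limits how many states can flow into a proposed batch. Each round can therefore read a fixed fraction of the remaining critics. The lower bound constructs kernels on which this measure is uniform, although a fixed fraction of the unread labels contains every stable omission left.

## 2 Protocol and feedback depth

**Critic library.** We use the model of LC. There are $n\ge3$ states, $A$ actions per state, and a discount $\gamma=1-1/H$ with $H\ge2$. The critic $q_g(s,u)$ is the least expected discounted number of future visits to $g$. The critics are the unique solution of

$$M_{sg}=\mathbf 1\{s=g\}+\gamma\min_u q_g(s,u),\qquad q(s,u)=P_{su}M. \tag{1}$$

Any two rows of the unknown kernel $P$ are within total variation $\kappa\in(0,1)$. Throughout,

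$$\varepsilon=1-\kappa,\qquad b=\lceil1/\kappa\rceil\ge2,\qquad \lambda=1-(b-1)\kappa\in(0,\varepsilon].$$

**Cells, columns and profiles.** An instance fixes a table $Z$ with $\|Z-q/H\|_{\max}\le\delta$ before the learner draws its private seed. The *cell* $(s,g)$ is the vector $Z_g(s,\cdot)$. A *column* consists of the $n$ cells with one label $g$. A *profile* consists of the $n$ cells at one state $s$.

A *$k$-profile rule* reads at most $n-1$ columns and at most $k$ profiles. It therefore sees at most $n(n-1)+k$ distinct cells. A *cell rule* requests arbitrary cells. In both cases, the requests in a round are fixed before any of them is answered. Rules may be randomized and may know $H,\delta,\kappa$. They receive no transition samples during acquisition.

**Risks.** The recovery risk is the worst-case expectation of $\max_{s,u}\|\widehat P_{su}-P_{su}\|_1$. For execution, the instance also fixes an arrival reward in $[0,1]^n$ and an initial state, both revealed after acquisition. The learner then follows any history-dependent policy. Its execution risk is the worst-case expected shortfall from the optimal discounted return, divided by $H$.

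**Feedback depth.** LC's complete-library benchmarks are

$$G_{\rm rec}=\min\{1,nH\delta\},\qquad G_{\rm exec}=\min\Big\{1,H\delta,\sqrt{\log(eH)/H}\Big\}.$$

For $x\in\{\mathrm{rec},\mathrm{exec}\}$, the depth of a class of rules is the least $r\ge1$ for which its $r$-round minimax risk is at most $K_{n,A,\kappa}G_x$ for all $H$ and $\delta$, with some finite $K_{n,A,\kappa}$. Write $d_x(k)$ for the depth of $k$-profile rules. LC proves $d_x(0)=\Theta(1+n\kappa)$ when $A\ge b+3$.

## 3 The Profile–Feedback Law

**Theorem 1 (Profile–feedback law).** *Let $n\ge3$, $0<\kappa<1$, $A\ge b+1$ and $x\in\{\mathrm{rec},\mathrm{exec}\}$. With universal comparison constants,*

$$d_x(1)=\Theta\!\left(1+\frac{\log(1+n\kappa(1-\kappa))}{1-\kappa}\right). \tag{2}$$

*For fixed $\kappa$ and $a\in(0,1)$, one has $d_x(k)=\Theta_{\kappa,a}(\log n)$ throughout $1\le k\le n^{1-a}$.*

**Theorem 2 (The additional evaluation is necessary).** *Let $n\ge3$, $0<\kappa<1$ and $A\ge b+1$. Cell rules that read at most $n(n-1)$ cells have recovery depth at least $\lceil(n-1)/b\rceil$.*

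LC's column rule attains the order in Theorem 2. Table 1 collects the regimes.

**Table 1: Recovery depth for fixed $\kappa$ and $A\ge b+1$.**

| Access | Distinct cells | Depth |
|---|---|---|
| Arbitrary cells | $n(n-1)$ | $\Theta(n)$ |
| $n-1$ columns, one profile | $n(n-1)+1$ | $\Theta(\log n)$ |
| $n-1$ columns, $n^{0.99}$ profiles | $n(n-1)+n^{0.99}$ | $\Theta(\log n)$ |
| Complete library | $n^2$ | $1$ |

Equation (2) also locates the start of the gain. The depth has order $1+n\kappa$ until $n$ reaches the order $1/(\kappa(1-\kappa))$. Beyond that scale, it grows logarithmically.

## 4 Inverse masses and joint occupation

Put $\eta=H\delta$, and let $\widetilde M$ be given by the first formula in (1) with $HZ$ in place of $q$. We use the following results of LC.

**(F1)** [LC, Theorem 2 and Eq. (42)] The matrix $M$ is invertible. Its inverse is $C=I-L$ with $L\ge0$. The *inverse masses* $c=C\mathbf 1$ lie in $[1/H,1]$. Each column of $M$ has span at most $1/\varepsilon$. We write $c_*=\max_gc_g$.

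**(F2)** [LC, Eqs. (47), (162), (166)] For a nonempty unread set $U$ with complement $E$, define residuals and observed scores by

$$\rho^U=C_{UU}^{-1}c_U,\qquad \widetilde\rho^{\,U}=\mathbf 1-\widetilde M_{UE}\widetilde M_{EE}^{-1}\mathbf 1 .$$

Both equal $\mathbf 1$ when $E$ is empty. If $4n\eta\le1$, the observed inverse exists and

$$\|\widetilde\rho^{\,U}-\rho^U\|_\infty\le4n\eta\,(c_*+\|\rho^U\|_\infty).$$

**(F3)** [LC, Eqs. (42), (49), (51)] If $U=B\sqcup V$ and $Q=C_{VV}^{-1}L_{VB}$, then

$$\rho^U_V=\rho^V+Q\rho^U_B,\qquad Q\ge0,\qquad Q\mathbf 1\le\mathbf 1,\qquad Q_{xg}\le\kappa+2\rho^V_xm_g,$$

where $m_g=\min_sM_{sg}$.

**(F4)** [LC, Eqs. (23), (67)–(69)] If only column $j$ is omitted, a linear-programming fit returns a stochastic kernel with maximum row error at most $16n\eta c_*/c_j$.

**(F5)** [LC, Eq. (74) and Corollary 5] Planning in a kernel with maximum row error $e$ has execution loss at most $e/\varepsilon$. An online rule that ignores the critics has loss $O_{n,A,\kappa}(\sqrt{(1+\log H)/H})$.

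By (F4), acquisition should leave a label whose inverse mass is comparable to $c_*$. Let $D=M-\mathbf 1m$, with $m$ viewed as a row vector. LC bounds the row sums of $D$ by a quantity of order $\varepsilon^{-2}\log(2/\varepsilon)$. The dependence on $\kappa$ in (2) requires a smaller bound.

**Lemma 1 (Joint occupation).** *Put $\Lambda=4\lceil2/\varepsilon\rceil\le12/\varepsilon$. Then $D\mathbf 1\le\Lambda\mathbf 1$ and $c_*\sum_gm_g\le2\Lambda$.*

Call a set *$\theta$-weak* if all its inverse masses are below $\theta$, and put

$$\theta_0=\frac{\lambda c_*}{16\Lambda^2}.$$

Fix any state–action pair $(o,u_0)$ and let $y=q(o,u_0)$. For a set $B'$ of labels, $y(B')$ and $Q_x(B')$ denote the sums over $B'$.

**Lemma 2 (Flow out of a weak set).** *In (F3), suppose that $V$ is $\theta$-weak with $\theta\le\theta_0$, and let $B'\subseteq B$.*

*(a) $\rho^V\le2D_{VV}c_V\le2\Lambda\theta\mathbf 1$.*

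*(b) If $|B|\le b-1$, then $Q_x(B)\le1-\lambda/2$ for every $x\in V$.*

*(c) $Q_x(B')\le\kappa+y(B')$ for every $x\in V$.*

*(d) If $X\subseteq V$ and $y\ge y_0>0$ on $X$, then*

$$\sum_{x\in X}Q_x(B')\le32\Lambda\frac{y(B')}{y_0}+\frac{|X|}{16}.$$

Parts (a) and (b) adapt estimates of LC. Parts (c) and (d) describe what the profile adds. A batch with little $y$-mass cannot account for the residuals of most labels that have larger $y$-values.

## 5 Feedback depth with one profile

**Profile acquisition.** Put $\tau=2^{11}\Lambda$. The first round reads $\widetilde y_g=HZ_g(o,u_0)$ for every $g$. Each later round computes the scores $\widetilde\rho^{\,U}$ of the $N=|U|$ unread labels. Ties are broken in a fixed order, and all scores are set to one if the observed block is singular.

1. *Thinning, while $N>\tau b$.* Let $T$ contain the $\lceil N/8\rceil$ labels of highest score, and let $\sigma$ be the lowest score in $T$. Let $J$ contain the labels outside $T$ with score at least $\sigma/2$.
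   - If $|J|<N/2$, read $U\setminus(T\cup J)$.
   - Otherwise, let $B'$ contain the $\lfloor N/\tau\rfloor$ labels of $J$ with the smallest $\widetilde y$. Read $B'$ and every label outside $T\cup J$ with score below $\sigma/16$.
2. *Finishing, while $N>1$.* As in LC, read the $\min\{b-1,N-1\}$ labels of lowest score.

The rule then applies the fit in (F4). Neither selection nor fitting uses $\delta$.

**Theorem 3 (Profile upper bound).** *For $n\ge3$, $0<\kappa<1$ and every action count, this deterministic rule reads $n-1$ columns and one further scalar. It uses at most*

$$3+6\tau\log\Big(1+\frac n{\tau b}\Big)$$

*rounds. Its maximum row error is at most $\min\{2,C_\kappa nH\delta\}$, where $C_\kappa$ depends only on $\kappa$.*

Since $1/\varepsilon\le\tau=O(1/\varepsilon)$ and $1/b\le\kappa$, this gives the recovery upper bound in (2). Choosing the better guarantee in (F5) gives the execution upper bound.

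**Why thinning remains stable.** Suppose a batch removes the last inverse mass above some level $\theta$. Lemma 2 shows that at least an eighth of the labels still have residual of order $\theta$ or more. The next round discards every label far below that upper eighth, so the property passes to each survivor. LC's integral over scales then limits how far the largest unread inverse mass can fall. Appendix A gives the proof.

## 6 A wide hidden core forces feedback

**Theorem 4 (Profile lower bound).** *Let $n\ge3$, $0<\kappa<1$, $A\ge b+1$ and $k\ge1$. Suppose*

$$1\le r\le\frac1{3\varepsilon}\log\Big(1+\frac{\varepsilon(n-1)}{b+3k}\Big). \tag{3}$$

*For every sufficiently large $H$, there is a $\delta>0$ at which every $r$-round $k$-profile rule has recovery and execution risks at least $c_{n,A,\kappa}H^2\delta$, where $c_{n,A,\kappa}>0$.*

Both benchmarks are at most $nH\delta$, so $d_x(k)$ exceeds the right side of (3). For $k=1$, use $(n-1)/(b+3)\ge n\kappa/10$ and concavity of the logarithm to obtain the lower bound in (2). For $k\le n^{1-a}$, the logarithm in (3) is at least $a\log n-O_\kappa(1)$. Thus Theorems 3 and 4 imply Theorem 1.

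**The family.** We widen LC's exclusion core and add states that feed it slowly. Put $\ell=b+1$ and $\chi=\varepsilon\ell/b$, so that $\varepsilon\le\chi\le\min\{1,3\varepsilon/2\}$.

Choose disjoint sets $R,W,O$, with $|R|$ a positive multiple of $\ell$. Split $R$ in label order into equal parts $R_1,\dots,R_\ell$, and let $w$ be uniform on $R$. Call $F=W\cup O$ the *decoys*. Define a kernel $K$ by

$$K_{su}=\begin{cases}\mathrm{Unif}(R\setminus R_{\min\{u,\ell\}}),&s\notin F,\\ w,&s\in O,\\ \chi w+(1-\chi)\,\mathrm{Unif}(W),&s\in W.\end{cases}$$

Rows of the first two types are within distance $1/b$ of each other. A row of the third type shares mass at least $\chi b/\ell=\varepsilon$ with every row. Hence $K$ has diameter at most $\kappa$.

For $\beta\in(0,1)$, let $L^0$ have row $\gamma\beta K_{s1}$ at each decoy $s$ and zero rows elsewhere. Put $M^0=(I-L^0)^{-1}$ and $c^0=(I-L^0)\mathbf 1$. Then $c^0$ equals $1-\gamma\beta$ on $F$ and $1$ elsewhere.

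**Lemma 3 (Prescribing critic levels).** *Let $z$ be a row vector such that $\nu=z(I-L^0)$ is strictly positive and $\beta+\nu\mathbf 1/H=1$. Then $P_{su}=\beta K_{su}+\nu/H$ is a strictly positive kernel of diameter less than $\kappa$, with*

$$q(s,u)=\beta K_{su}M^0+z,\qquad M=M^0+\gamma\mathbf 1z. \tag{4}$$

The reset $\nu/H$ will have mass $O(1/H)$, yet it changes the critics by order one. We choose it to make every earlier reply constant, including the profiles. This is possible once the core is large enough to absorb the flow $\chi|W|+|O|$ from the decoys. A batch of that size can contain the core and leave only decoys unread. Appendix B proves Theorem 4 in this way, and proves Theorem 2 from the same family.

## 7 Related Work and Scope

LC is the closest work. The protocol, inverse structure, residual scores, integral over scales, exclusion actions, reset calculation and constant-reply argument all come from it. Its lower bound hides $b+1$ labels from whole-column queries, and a single profile exposes that core. The new ingredients here are the flow bounds from a profile, the thinning rule, the sharper occupation bound, the wide core with equalized levels, and the perturbations for arbitrary cell patterns.

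Letcher et al. (2026) recover dynamics from supplied $Q$-values, and Batra (2026) studies identification from optimal actions. Neither work is about rounds of acquisition. Reading selected rows and columns is the access model of adaptive cross approximation (Bebendorf, 2000), where the aim is low-rank approximation. Agarwal et al. (2017) study limited adaptivity for stochastic queries. Excessive measures and minima of superharmonic functions are standard tools of Markov potential theory.

**Scope.** All results assume $\kappa<1$, and the lower bounds assume $A\ge b+1$. Theorem 4 covers columns and profiles; it does not cover arbitrary cell rules with more than $n(n-1)$ cells. Theorem 2 concerns recovery and treats a cell as indivisible. As in LC, depth refers to expected risk uniformly over horizon and noise. The constants in Theorem 3 are very large and have not been optimized.

## 8 Conclusion

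For fixed $\kappa<1$ and $A\ge b+1$, the linear cost of feedback ends one evaluation above the budget of $n-1$ critics. At that budget, no arrangement of cells avoids it. One further number lowers the depth to $\Theta(\log n)$ for column and profile queries, and $n^{0.99}$ profiles do not lower its order again.

## A Proof of the profile upper bound

### A.1 Joint occupation

*Proof of Lemma 1.* Fix a stationary policy with matrix $P_0$. For each $g$, let $p_g$ be an optimal transition row at a state minimizing column $M_g$. Then $m_g\ge\gamma p_gM_g$, while $M_g\le e_g+\gamma P_0M_g$. Subtracting gives

$$D_g\le e_g+K_gD_g,\qquad K_g=(P_0-\mathbf 1p_g)_+ .$$

Here $K_g\le P_0$ entrywise and $K_g\mathbf 1\le\kappa\mathbf 1$.

Let $t=\lceil2/\varepsilon\rceil$, so that $\kappa^t\le1/4$. Let $\mu$ be any row of $P_0^t$, and put $E=(P_0^t-\mathbf 1\mu)_+$. Contraction in total variation gives $E\mathbf 1\le\kappa^t\mathbf 1$. Therefore

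$$K_g^{2t}\le K_g^t(\mathbf 1\mu+E)\le\kappa^t\mathbf 1\mu+P_0^tE=:\bar K .$$

The matrix $\bar K$ does not depend on $g$, and its row sums are at most $1/2$. Iteration yields

$$D_g\le\sum_{i<2t}P_0^ie_g+\bar KD_g.$$

Summing over $g$ gives $\|D\mathbf 1\|_\infty\le2t+\frac12\|D\mathbf 1\|_\infty$, which proves the first claim.

Put $\bar m=\sum_gm_g$. Every entry of $M\mathbf 1$ lies in $[\bar m,\bar m+\Lambda]$. Evaluate $M\mathbf 1=\mathbf 1+LM\mathbf 1$ at a label of inverse mass $c_*$. This gives $\bar m\le1+(1-c_*)(\bar m+\Lambda)$, so $c_*\bar m\le1+\Lambda\le2\Lambda$. ∎

### A.2 Flow out of a weak set

*Proof of Lemma 2.* Put $G=C_{VV}^{-1}=\sum_{i\ge0}L_{VV}^i$.

(a) Restrict $CD=I-cm$ to $V\times V$. The off-diagonal blocks of $C$ are nonpositive and $D\ge0$, so $C_{VV}D_{VV}\ge I-c_Vm_V$. Multiplying by $G$ gives

$$G\le D_{VV}+\rho^Vm_V. \tag{5}$$

By Lemma 1, $m_Vc_V\le2\Lambda\theta/c_*\le1/2$. Applying (5) to $c_V$ proves (a). Applying it to $\mathbf 1$ then gives

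$$G\mathbf 1\le(\Lambda+4\Lambda^2\theta/c_*)\mathbf 1\le2\Lambda\mathbf 1. \tag{6}$$

(b) By (F3), part (a) and Lemma 1,

$$Q_x(B)\le(b-1)\kappa+8\Lambda^2\theta/c_*\le1-\lambda/2.$$

(c) Let $\phi=\min\{\mathbf 1,M\mathbf 1_{B'}\}$. Both vectors in this minimum satisfy $Lf\le f$, so $L\phi\le\phi$. Also $\phi=1$ on $B'$. Hence $C_{VV}\phi_V\ge L_{VB'}\mathbf 1$, and $\phi_x\ge Q_x(B')$ on $V$. The identity $Q=L_{VB}+L_{VV}Q$ now gives $Q_x(B')\le L_x\phi$.

We have $\phi=M(C\phi)$ with $C\phi\ge0$. By (1), $L_xM=\gamma\min_uq(x,u)\le P_{xu}M$ for every action $u$. Since $0\le\phi\le1$,

$$L_x\phi\le P_{xu}\phi\le\kappa+P_{ou_0}\phi\le\kappa+y(B').$$

(d) The profile is excessive:

$$yL=P_{ou_0}ML=P_{ou_0}(M-I)\le y.$$

Put $t=32\Lambda$. Expanding $G$ for $t$ steps and using $Q\mathbf 1\le\mathbf 1$ gives

$$Q_x(B')\le\sum_{i=1}^t(L^i\mathbf 1_{B'})_x+(L_{VV}^t\mathbf 1)_x .$$

The vectors $L_{VV}^i\mathbf 1$ are nonincreasing in $i$. By (6), the last term is therefore at most $2\Lambda/t=1/16$. For each $i$,

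$$\sum_{x\in X}(L^i\mathbf 1_{B'})_x\le \frac{yL^i\mathbf 1_{B'}}{y_0}\le \frac{y(B')}{y_0}.$$

Summing proves (d). ∎

### A.3 Charging across scales

The next step is LC's integral argument. Put $\vartheta=\exp(-600\Lambda/\lambda)$.

**Lemma 4.** *Let $0<\theta'\le\theta_0$. No label $j$ has the following property: for every $\theta\in[\vartheta\theta',\theta']$, some $\theta$-weak set $V\ni j$ satisfies $\rho^V_j\ge\lambda\theta/200$.*

*Proof.* Lemma 2(a) would give

$$\sum_{g:c_g<\theta}D_{jg}c_g\ge\lambda\theta/400$$

throughout that interval. Integrate against $d\theta/\theta^2$. The left side integrates to at most $\sum_gD_{jg}\le\Lambda$. The right side integrates to $3\Lambda/2$, a contradiction. ∎

### A.4 A stable label survives

Put

$$\alpha=\frac{\vartheta^2\lambda}{16\Lambda^2},\qquad \eta_0=\frac{\lambda}{2400\,n\,(\alpha^{-1}+1+2\Lambda)} ,$$

and assume $\eta\le\eta_0$. In particular, $4n\eta\le\varepsilon/2$. We show that the omitted label has inverse mass at least $\alpha c_*=\vartheta^2\theta_0$.

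**Critical rounds.** For $\theta\in[\alpha c_*,\theta_0]$, call a round *$\theta$-critical* if its batch $B$ contains a label of inverse mass at least $\theta$ and the remaining set $V=U\setminus B$ is $\theta$-weak.

In such a round, put $\Phi=\max_{g\in B}\rho^U_g$. Since $\rho^U\ge c_U$, we have $\Phi\ge\theta$ and $c_*\le\Phi/\alpha$. By (F3) and Lemma 2(a), both $\|\rho^U\|_\infty$ and $\|\rho^V\|_\infty$ are at most $(1+2\Lambda)\Phi$. By (F2), all score errors immediately before and after the round are at most

$$\Delta:=\lambda\Phi/600 .$$

**A critical thinning round leaves many large residuals.** Every score in $B$ is at most $\sigma$, because $B$ avoids $T$. Hence $\sigma\ge\Phi-\Delta>0$. We claim that at least $\lceil N/8\rceil$ labels $x\in V$ satisfy

$$\rho^V_x\ge\varepsilon\sigma/6-2\Delta. \tag{7}$$

If $|J|<N/2$, all scores in $B$ are below $\sigma/2$. By (F3), every $x\in T$ has $\rho^V_x\ge\sigma/2-2\Delta$, as required.

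If $|J|\ge N/2$, (F3) gives

$$\rho^V_x\ge\widetilde\rho^{\,U}_x-\sigma\Big(Q_x(B')+\frac{1-Q_x(B')}{16}\Big)-2\Delta. \tag{8}$$

Let $y_1=\max_{g\in B'}\widetilde y_g$. There are two cases.

*Case $y_1\le3\eta$.* Then $y(B')\le4n\eta\le\varepsilon/2$, and Lemma 2(c) gives $Q_x(B')\le1-\varepsilon/2$. By (8), every $x\in T$ has $\rho^V_x\ge15\varepsilon\sigma/32-2\Delta$.

*Case $y_1>3\eta$.* Put $X=J\setminus B'$. Then $y\ge2y_1/3$ on $X$ and $y\le4y_1/3$ on $B'$. Lemma 2(d) gives

$$\sum_{x\in X}Q_x(B')\le\frac{64\Lambda N}{\tau}+\frac{|X|}{16}=\frac N{32}+\frac{|X|}{16}.$$

The number of $x\in X$ with $Q_x(B')\le1/4$ is therefore at least

$$\frac{3|X|}4-\frac N8\ge\frac N4-\frac N\tau\ge\lceil N/8\rceil .$$

By (8), each of these has $\rho^V_x\ge3\sigma/16-2\Delta$. This proves (7).

**Thinning retains a large inverse mass.** Let $U_*$ be the unread set when thinning ends, and let $j$ have the highest score in $U_*$. Suppose that $U_*$ is $\vartheta\theta_0$-weak. Since $c_*>\theta_0$, every $\theta\in[\vartheta\theta_0,\theta_0]$ has a critical thinning round.

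After that round, (7) shows that at least $\lceil|V|/8\rceil$ labels have score at least

$$\sigma':=\varepsilon\sigma/6-3\Delta>0.$$

If $V=U_*$, the score of $j$ is at least $\sigma'$. Otherwise $j$ survives the next thinning round. The value of $\sigma$ in that round is at least $\sigma'$, so the score of $j$ is at least $\sigma'/16$. In both cases,

$$\rho^V_j\ge\frac{\sigma'}{16}-\Delta\ge\frac{\varepsilon\Phi}{96}-2\Delta\ge\frac{\lambda\theta}{200}.$$

This contradicts Lemma 4. Hence $U_*$ contains a label of inverse mass at least $\vartheta\theta_0$.

**Finishing retains a large inverse mass.** Now let $j$ be the omitted label, and suppose $c_j<\vartheta^2\theta_0$. Every $\theta\in[\vartheta^2\theta_0,\vartheta\theta_0]$ then has a critical finishing round. In that round the score of $j$ is at least every score in $B$, so $\rho^U_j\ge\Phi-2\Delta$. By (F3) and Lemma 2(b),

$$\rho^V_j\ge\lambda\Phi/2-2\Delta\ge\lambda\theta/200 .$$

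This again contradicts Lemma 4.

### A.5 Error and round count

If $\eta\le\eta_0$, (F4) bounds the error by $16n\eta/\alpha$. Otherwise the error is at most $2\le2\eta/\eta_0$. Both bounds have the form $C_\kappa nH\delta$.

For any observed table, a thinning round reads at least $N/(2\tau)$ labels and leaves $T$ unread. Put $v=n/(\tau b)$. Thinning takes at most $1+2\tau\log(1+v)$ rounds. Finishing takes at most

$$\Big\lceil\frac{\min\{n,\tau b\}}{b-1}\Big\rceil\le1+2\tau\min\{v,1\}\le1+4\tau\log(1+v).$$

Adding the profile round proves Theorem 3. ∎

## B Proofs of the lower bounds

In this appendix, implicit constants depend only on $n,A,\kappa$. We take $H$ large and then a perturbation size $t>0$ small. Only finitely many configurations occur, so one $t$ serves all of them. The noise level is $\delta=C_0t/H^2$ for a sufficiently large constant $C_0$. These choices precede the choice of a rule. It suffices to prove that its risk is $\Omega(t)$.

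Extend each rule arbitrarily, within its budgets, to all reply histories. For a fixed private seed, its *constant run* is the run in which every returned entry equals $1/H$.

### B.1 Critics of the family

*Proof of Lemma 3.* The stated conditions make $P$ stochastic and positive, with diameter at most $\beta\kappa$.

The rows of $M^0$ indexed by $R$ are coordinate vectors. For $s\notin F$, it follows that $K_{su}M^0=K_{su}$, whose coordinatewise minimum over $u$ is zero. At a decoy, all actions agree. Hence $\gamma\beta\min_uK_{su}M^0=L^0_sM^0$ at every state.

The table in (4) therefore produces the matrix $I+L^0M^0+\gamma\mathbf 1z=M^0+\gamma\mathbf 1z$. Finally,

$$P_{su}(M^0+\gamma\mathbf 1z)=\beta K_{su}M^0+z/H+\gamma z=q(s,u).$$

Both equations in (1) hold. ∎

### B.2 Proof of Theorem 4

**Some batch is large.** Pad the last round so that exactly $n-1$ columns are read. Fix a seed. Let $N_i$ count the unread columns after round $i$ of its constant run, so $N_0=n$ and $N_r=1$. Some round satisfies

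$$N_{i-1}-N_i\ge\ell+7k+3\varepsilon N_i. \tag{9}$$

Otherwise, put $\Gamma=(\ell+7k)/(3\varepsilon)$. Every round would satisfy $N_{i-1}+\Gamma<(1+3\varepsilon)(N_i+\Gamma)$, which gives

$$3\varepsilon r>\log\Big(1+\frac{n-1}{1+\Gamma}\Big).$$

Since $1+\Gamma\le(b+3k)/\varepsilon$, this contradicts (3).

**The batch can hide a core.** Take the first round satisfying (9). Let $O$ contain the states profiled before that round. Let $W$ contain the labels outside $O$ whose columns remain unread after it. Choose $R$ among the column labels of that round, outside $O$, with size the largest possible multiple of $\ell$. Then

$$|R|>6k+3\varepsilon N_i\ge2(|O|+\chi|W|). \tag{10}$$

Apply Lemma 3 with

$$\beta=\frac{H-n}{H-1-\gamma|F|}=1-O(1/H),\qquad z=\mathbf 1^\top-\beta w .$$

We check its hypotheses. For $H>n$ we have $0<\beta<1$. Since $wL^0=0$,

$$\nu=\mathbf 1^\top(I-L^0)-\beta w.$$

The column sums of $L^0$ are below one on $W$, at most $1/2$ on $R$ by (10), and zero elsewhere. Every entry of $w$ is at most $1/3$. Thus $\nu>0$. Also $\nu\mathbf 1=n-\gamma\beta|F|-\beta=H(1-\beta)$.

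Since $wM^0=w$, the resulting critics are

$$q(s,u)=\mathbf 1^\top+\beta(K_{su}-w)M^0 .$$

Every profile in $O$ is identically one. So is every column outside $R\cup W$, because $K$ never enters those states. These include all columns read before the chosen round.

The run on the exact table $q/H$ therefore agrees with the constant run until the chosen batch has been committed. Whatever it does afterward, its omitted label $j$ is a decoy. Let $R'$ contain the states of $R$ that it never profiles. Then $|R\setminus R'|\le k$, and $R'$ is nonempty.

Each seed determines a tuple $(R,W,O,j,R')$. Fix a tuple that occurs on a set $\mathcal E$ of seeds with probability $\Omega(1)$.

**Two kernels with the same replies.** Fix $g_0\in R_3$ and define the row vector

$$\xi=(e_j-c^0_je_{g_0})^\top(I-L^0).$$

Then $\xi\mathbf 1=0$, $\xi M=(e_j-c^0_je_{g_0})^\top$ and $\chi\le\xi_j\le\|\xi\|_1\le3$. Moreover, $c^0_j=1-\gamma\beta=O(1/H)$.

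For $i\in\{1,2\}$, obtain $P^i$ by adding $t\xi$ to the row of action $i$ at every state of $R'$. For small $t$, these are kernels of diameter at most $\kappa$.

In each altered row, $P^i_{su}M$ rises by $t$ at $j$ and falls by $tc^0_j$ at $g_0$. Neither minimum over actions changes. Action $3$ attains both minima, and action $i$ has a strictly positive gap at $g_0$. Thus $P^i$ has the same matrix $M$, and its critics are $q^i=P^iM$.

Let $Z^i$ equal $q^i/H$ on the cells $R'\times\{j\}$ and $q/H$ elsewhere. Its error for $P^i$ is at most $tc^0_j/H\le\delta$. On $\mathcal E$ those cells are never read, so the two instances produce identical transcripts.

**Recovery.** The kernels $P^1$ and $P^2$ differ by at least $\chi t$ in one row. On $\mathcal E$, the sum of the two estimation errors is at least $\chi t$. Hence one instance has risk $\Omega(t)$.

**Execution.** Use reward $e_j$ and start in $R$. The base critic $q_j(s,u)$ does not depend on $u$; write it as $q_j(s)$. By (1),

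$$P^i_{su}(e_j+\gamma q_j)=q_j(s)+t\,\mathbf 1\{s\in R',\,u=i\}.$$

Telescoping shows that every history-dependent policy has return $q_j(S_0)+tH\,\mathbb E_{P^i}f_i$ under $P^i$, where

$$f_i=\frac1H\sum_{h\ge0}\gamma^h\mathbf 1\{S_h\in R',\,A_h=i\}.$$

Coupling the transitions gives $|\mathbb E_{P^i}f_i-\mathbb E_Pf_i|=O(tH)$, uniformly over policies.

Under $P$, the probability $p_h$ of being at a decoy satisfies $p_{h+1}\le(1-\chi)p_h+(1-\beta)$. Thus $p_h=O(1/H)$ at all times. By (10), the distribution $\mathrm{Unif}(R\setminus R_i)$ gives $R\setminus R'$ mass at most $k\ell/(b|R|)\le1/4$. Always playing action $i$ therefore achieves $\mathbb E_Pf_i\ge3/4-O(1/H)$.

For a seed in $\mathcal E$, the learner uses the same policy in both instances, and $f_1+f_2\le1$ on every trajectory. The sum of its two losses is at least

$$t\big(1/2-O(1/H)-O(tH)\big)\ge t/3.$$

Expected losses are nonnegative for all other seeds. Hence one instance has execution risk $\Omega(t)$. ∎

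### B.3 Proof of Theorem 2

Suppose $rb<n-1$. Use the family with $|R|=\ell$, $W=\varnothing$, and $O$ the complement of $R$. Fix $g_0\in R$. For small $\zeta\ge0$, apply Lemma 3 with

$$\nu=(\mathbf 1+\zeta e_{g_0})^\top,\qquad \beta=1-(n+\zeta)/H,\qquad z=\nu M^0.$$

Call the resulting kernel $P^{(\zeta)}$. Its critics are

$$q^{(\zeta)}(s,u)=\beta(K_{su}+\gamma|O|w)+\mathbf 1^\top+\zeta e_{g_0}^\top=q^{(0)}(s,u)+\zeta e_{g_0}^\top+O(\zeta/H). \tag{11}$$

Every column outside $R$ is identically one.

**Choosing the core.** Fix a seed. Call a label *touched* once any cell in its column has been read.

If some round of the constant run touches at least $\ell$ new labels, choose $R$ among them. The run on $q^{(0)}/H$ makes the same requests through that round, so it touches all of $R$.

Otherwise, at least $n-(r-1)b>\ell$ labels are untouched before the last round, and at least two are never touched. Choose $R$ among the former. The run on $q^{(0)}/H$ then makes the same requests in every round and leaves two whole columns unread.

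**A direction on the unread cells.** At least $n$ cells are unread at the end. We construct an $n\times n$ matrix $X$ with entries in $\{0,\pm1\}$, supported on those cells, such that

$$X\mathbf 1_R=\iota\mathbf 1\ \text{ for some }\iota\in\{0,1\},\qquad\text{and some column of }X\text{ is nonconstant}. \tag{12}$$

- If an unread cell has its label outside $R$, place a single $1$ there.
- Otherwise, if some state has two unread cells, place $+1$ and $-1$ there.
- Otherwise, each state has exactly one unread cell, with its label in $R$. Place a $1$ on each of them.

The third case cannot occur when two whole columns are unread. In that case, therefore, all of $R$ was touched, and every nonzero column of $X$ is nonconstant. This proves (12).

Fix a pair $(R,X)$ that occurs on a set $\mathcal E$ of seeds with probability $\Omega(1)$.

**Realizing the direction.** Take $\zeta=\iota t$. Let $M^{(\zeta)}$ and $c^0$ belong to $P^{(\zeta)}$, and put $Y=X-(Xc^0)e_{g_0}^\top$. Since $c^0$ equals one on $R$ and is $O(1/H)$ elsewhere,

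$$Yc^0=0,\qquad Y=X-\iota\mathbf 1e_{g_0}^\top+O(1/H).$$

Define

$$q'(s,u)=q^{(\zeta)}(s,u)+tY_s,\qquad M'=M^{(\zeta)}+\gamma tY,\qquad P'_{su}=q'(s,u)(M')^{-1}.$$

By (4), $M^{(\zeta)}c^0=\omega\mathbf 1$ for some $\omega>0$, and hence $q^{(\zeta)}(s,u)c^0=\omega$. Both identities persist for $M'$ and $q'$. It follows that $P'_{su}\mathbf 1=1$.

As $t\to0$, $P'$ tends to $P^{(0)}$, which is positive and has diameter below $\kappa$. Thus $P'$ is admissible for small $t$. The pair $(M',q')$ satisfies (1), so $q'$ is the critic table of $P'$. By (11),

$$q'(s,u)=q^{(0)}(s,u)+tX_s+O(t/H). \tag{13}$$

Let $Z'$ equal $q'/H$ on the support of $X$ and $q^{(0)}/H$ elsewhere. It is within $\delta$ of $q'/H$. On $\mathcal E$, it produces the same transcript as the exact table of $P^{(0)}$.

**The kernels are separated.** Let $g$ index a nonconstant column of $X$, and put $f=q'_g-q^{(0)}_g$. By (13), $\operatorname{span}f\ge t/2$ for large $H$. On the other hand,

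$$f=(P'-P^{(0)})M'_g+P^{(0)}(M'_g-M^{(0)}_g).$$

By (F1), the first term has span at most $\varepsilon^{-1}\max_{s,u}\|P'_{su}-P^{(0)}_{su}\|_1$. By (1), the entries of $M'_g-M^{(0)}_g$ lie between $\gamma\min f$ and $\gamma\max f$. The second term therefore has span at most $\kappa\operatorname{span}f$. Consequently,

$$\max_{s,u}\|P'_{su}-P^{(0)}_{su}\|_1\ge\varepsilon^2t/2 .$$

One of the two instances has recovery risk $\Omega(t)=\Omega(H^2\delta)$. As $H$ grows, this exceeds every fixed multiple of $G_{\rm rec}$. ∎
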